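# The sloped and combined separation criteria for structured trust regions: a counterexample and matching worst-case bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shahabuddin's shorter-step algorithm keeps one trust region radius for each element of a partially separable function. Five criteria were proposed for deciding which radii to change, and convergence was proved for one of them, the parallel criterion. We show that the convergence theorem is false for the other four. With exact Hessians, the usual halving and doubling of radii, and the best step allowed in every iteration, the iterates can converge to a non-critical point of a coercive polynomial in two variables.

We then find the worst-case cost of two repairs, for unconstrained problems with bounded Hessians and Hessian approximations, distinct ratio thresholds and fixed update factors. If the step following a rejection keeps a fixed fraction of the predicted decrease, the number of iterations needed to reach gradient norm $\epsilon$ is at most a tower of exponentials of height $O(\epsilon^{-2})$. If expansions are instead tied to the step length, it is at most $\exp(O(\epsilon^{-2}))$. For exact Lipschitz Hessians, $\epsilon^{-2}$ becomes $\epsilon^{-3/2}$. Examples with exact Hessians and exact subproblem solutions attain all these bounds, up to the constant in the height or exponent. The parallel criterion needs only $O(\epsilon^{-2})$ iterations.

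**Key words.** structured trust region, partial separability, separation criterion, counterexample, worst-case complexity

**AMS subject classifications.** 90C30, 65K05, 90C60

## 1. Introduction.

A trust region algorithm judges its model by the ratio of actual to predicted decrease, and adjusts the allowed step length accordingly. We ask what happens when this test is applied separately to each term of the objective in the problem

$$(P)\qquad \min_{x\in\Re^n} f(x)=\sum_{i=1}^p f_i(x).$$

Each **element function** $f_i$ depends only on the projection of $x$ onto a subspace $R_i$, its range space. When these subspaces are small, $f$ is called **partially separable**.

Conn, Gould, Sartenaer and Toint [3] introduced trust regions with one radius for each element. Such a method needs a *separation criterion*, which decides after each trial step which elements were modeled well. Shahabuddin [10] proposed five. The *parallel* criterion, taken from part of the rule in [3], compares the error of an element with the decrease predicted for the whole function. The two *sloped* and two *combined* criteria reduce to the classical ratio test on each element whenever the predicted changes do not cancel.

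It is proved in [10] that, with the parallel criterion, all limit points are critical if the steps satisfy a sufficient decrease condition and a *shorter-step condition*. The other four criteria are left open there, and we know of no later analysis of them. A combined criterion has since been adopted in the derivative-free solver UPOQA of Liu and Li [8]. (That solver also imposes a lower bound on its radii, so our results do not apply to it directly.)

The weakness of the four criteria is that a ratio does not depend on scale. An arbitrarily small element can fail its test repeatedly. Its radius then shrinks whenever some other element causes a rejection, and does not recover when steps succeed. We use this to show that the convergence theorem of [10] extends to none of the four.

Convergence can be restored in two ways. One is to use *steady* steps, which keep a fixed fraction of the predicted decrease after a rejection, as exact subproblem solutions do. The other is to replace *plain* expansion, which multiplies a radius by a constant, by *cautious* expansion, which is tied to the step length. The table gives the worst-case number of iterations needed to reach $\|\nabla f\|\le\epsilon$. In every row, the steps satisfy both conditions of [10].

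| Expansion | Steps | Parallel | Sloped or combined |
|---|---|---|---|
| plain | arbitrary | $O(\epsilon^{-2})$ | can be infinite |
| plain | steady | $O(\epsilon^{-2})$ | tower of 2's of height $\Theta(\epsilon^{-q})$ |
| cautious | arbitrary | $O(\epsilon^{-2})$ | $\exp(\Theta(\epsilon^{-q}))$ |

Here $q=2$ for bounded Hessians and Hessian approximations, and $q=3/2$ if the Hessians are also exact and Lipschitz. The parameters of Section 2 and the number of elements are fixed, $f(x_0)-\inf f$ is bounded, and the initial radii may lie anywhere in $[\epsilon,1/\epsilon]$. The infinite entry is proved when a whole number of expansions undoes one contraction, as with doubling and halving. The negative results use only two elements, and hold for every criterion that reduces to the ratio test in the absence of cancellation.

For comparison, methods with a single radius need $O(\epsilon^{-2})$ iterations [6], and Rieussec and Bastin [9] prove this for a wide class of update rules. Chen, Toint and Wang [2] obtain polynomial bounds for a regularization method that exploits partial separability. Worse bounds for trust region methods are known when the Hessian approximations are unbounded [7], including a sharp exponential bound [5]. Our Hessians are bounded. Yuan's example of non-convergence [11] accepts every decrease in $f$ and still has a critical limit point, whereas ours has a positive acceptance threshold and no critical limit point. The technique of prescribing a run and then interpolating a function comes from Cartis, Gould and Toint [1].

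Sections 2 and 3 describe the algorithm and the criteria. Section 4 gives the polynomial example. Section 5 proves the upper bounds, and shows that a small change to the combined criteria restores $O(\epsilon^{-2})$. Section 6 proves the lower bounds.

## 2. The Shorter-Step Algorithm.

The range space $R_i$ is the orthogonal complement of the largest subspace along which $f_i$ is invariant. Let $P_i$ be the orthogonal projection onto it. All norms are Euclidean. At the iterate $x_k$, put $g_k=\nabla f(x_k)$ and

$$m_{i,k}(s)=\nabla f_i(x_k)^Ts+\tfrac12 s^TB_{i,k}s,\qquad m_k=\sum_i m_{i,k},$$

where $B_{i,k}=P_iB_{i,k}P_i$ approximates $\nabla^2f_i(x_k)$. The subproblem is

$$(SP)\qquad \min m_k(s)\quad\text{subject to}\quad \|P_is\|\le\Delta_{i,k},\quad i=1,\dots,p.$$

For a step $s_k$, define

$$\delta m_{i,k}=-m_{i,k}(s_k),\qquad \delta f_{i,k}=f_i(x_k)-f_i(x_k+s_k),\qquad e_{i,k}=\delta m_{i,k}-\delta f_{i,k}.$$

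Let $\delta m_k$ and $\delta f_k$ be the sums over $i$. Write $r_k=\delta f_k/\delta m_k$, $r_{i,k}=\delta f_{i,k}/\delta m_{i,k}$ and $\Delta_{\min,k}=\min_i\Delta_{i,k}$. We drop the index $k$ when the iteration is clear.

**Conditions on the step.** Fix $\kappa,\kappa'\in(0,\frac12]$. A feasible step is *admissible* if it satisfies the sufficient decrease and shorter-step conditions of [10]:

$$\delta m_k\ge\kappa\|g_k\|\min\left(\|g_k\|/\beta_k,\ \Delta_{\min,k},\ 1\right),\tag{2.1}$$

$$\delta m_k\ge\kappa'\|g_k\|\,\|s_k\|.\tag{2.2}$$

Here $\beta_k-1$ is the largest absolute Rayleigh quotient of the overall and elemental model Hessians along the steps tried so far. A *best step* is a minimizer of $m_k$ among the feasible steps satisfying (2.2).

**Parameters.** Fix

$$0<\mu_1<\mu_2<1,\qquad 0<\gamma\le\gamma'<1\le\Gamma'\le\Gamma,\qquad \Gamma>1.$$

An iteration is *good* if $r_k\ge\mu_2$, *bad* if $r_k<\mu_1$, and *adequate* otherwise. A separation criterion gives each element one of the same three grades. The grades bad, adequate and good count 0, 1 and 2. The *score* of an element is its grade plus the grade of the iteration.

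**2.1. The algorithm.** *Given $x_0$ and positive initial radii, repeat the following while $g_k\ne0$.*

1. *Choose an admissible step $s_k$, and grade the iteration and the elements.*
2. *If the iteration is bad, keep $x_{k+1}=x_k$ and the same model. Otherwise it is successful, and $x_{k+1}=x_k+s_k$.*
3. *Update each radius according to its score, using the same row throughout the run:*

| Score | 0 | 1 | 2 | 3 | 4 |
|---|---|---|---|---|---|
| plain | $\gamma\Delta_i$ | $\gamma'\Delta_i$ | $\Delta_i$ | $\Gamma'\Delta_i$ | $\Gamma\Delta_i$ |
| cautious | $\gamma\Delta_i$ | $\gamma'\Delta_i$ | $\Delta_i$ | $\max(\Delta_i,\Gamma'\Vert P_is\Vert)$ | $\max(\Delta_i,\Gamma\Vert P_is\Vert)$ |

In [10] the factors may be chosen from intervals, and both rows are instances of that scheme. Cautious expansion follows the rule used in LANCELOT [4]. No radius decreases in a good iteration, and none increases in a bad one.

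DEFINITION 2.2. *The steps are* **steady**, *with constant $\theta\in(0,1]$, if $\delta m_{k+1}\ge\theta\,\delta m_k$ whenever iteration $k$ is bad.*

Global minimizers of (SP) are steady with $\theta=\gamma^2$. Indeed, the trust region is symmetric, so $g_k^Ts_k\le0$. After a rejection $\gamma s_k$ is feasible, and $-m_k(\gamma s_k)\ge\gamma^2\delta m_k$.

## 3. The Separation Criteria.

We describe a criterion by the error that it tolerates in each element.

DEFINITION 3.1. *A* **separation criterion** *assigns, in each iteration, tolerances $T_i(\mu_1)\ge T_i(\mu_2)\ge0$ such that*

$$\sum_iT_i(\mu)\le(1-\mu)\,\delta m\qquad\text{for }\mu=\mu_1,\mu_2.\tag{3.1}$$

*Element $i$ is good if $e_i\le T_i(\mu_2)$, bad if $e_i>T_i(\mu_1)$, and adequate otherwise. The criterion is a* **ratio criterion** *if $T_i(\mu)=(1-\mu)\delta m_i$ for all $i$ whenever no $\delta m_j$ is negative.*

Thus, when all $\delta m_i$ are positive, a ratio criterion calls element $i$ good if $r_i\ge\mu_2$ and bad if $r_i<\mu_1$.

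Let $\delta m_+$ and $\delta m_-$ be the sums of the positive and of the negative $\delta m_i$, and let $\rho=\delta m_-/\delta m_+\in(-1,0]$. Clearing denominators in the tests 4.1–4.5 of [10], which also defines them when $\delta m_i=0$, gives the following tolerances.

- **Parallel:** $T_i(\mu)=(1-\mu)\delta m/p$.
- **First sloped:** $T_i(\mu)=(1-\alpha)\delta m_i$ if $\delta m_i\ge0$, and $T_i(\mu)=(1/\alpha-1)|\delta m_i|$ otherwise. Here $\alpha$ is the positive root of $\alpha^2-\mu(1+\rho)\alpha+\rho=0$.
- **Second sloped:** $T_i(\mu)=(1-\mu)\,\delta m\,|\delta m_i|/\sum_j|\delta m_j|$.
- **First and second combined:** $T_i(\mu)=\max\big(\eta\,\delta m/p,\ \tilde T_i(\mu+\eta)\big)$, where $\eta=(1-\mu)|\rho|$ and $\tilde T_i$ is the corresponding sloped tolerance.

The next lemma repeats the computation behind [10, Lemma 4.6].

LEMMA 3.2. *All five rules are separation criteria. The sloped and combined rules are ratio criteria.*

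*Proof.* The first assertion is immediate for the parallel and second sloped rules. For the first sloped rule, $\alpha$ lies in $[\mu,1]$ and increases with $\mu$, and

$$\sum_iT_i(\mu)=\delta m-(\alpha+\rho/\alpha)\,\delta m_+=(1-\mu)\delta m.$$

For a combined rule, $\eta$ is nonincreasing and $\mu+\eta$ is increasing in $\mu$. The sum of the tolerances is at most $\eta\,\delta m+(1-\mu-\eta)\delta m$.

If no $\delta m_j$ is negative, then $\rho=\eta=0$, $\alpha=\mu$ and $\sum_j|\delta m_j|=\delta m$. This gives the second assertion. ☐

## 4. Convergence to a Non-Critical Point.

Write $x=(u,v)$ and $s=(s_u,s_v)$. In the example below, the second radius oscillates about the length at which a step of negative curvature becomes admissible. Each such step is rejected, and each rejection permanently reduces the first radius.

THEOREM 4.1. *Suppose that $\gamma\Gamma^l=1$ for a positive integer $l$. Let $d$ be an odd integer with $(d-1)(1-\gamma)>2l$, let $D=2\kappa'\sqrt\Gamma$, and put*

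$$f_1=u^d(1+u),\qquad f_2=\tfrac12(u-1)^2-\tfrac12v^2+v^4/D^2.$$

*Run Algorithm 2.1 with any ratio criterion, plain expansion, exact Hessians and best steps, starting from*

$$x_0=\left(-\frac{l\gamma\sigma}{1-\gamma},\,0\right),\qquad \Delta_{1,0}=\sigma,\qquad\Delta_{2,0}=D.$$

*For all sufficiently small $\sigma>0$, every step is admissible, and $x_k$ converges to a point at which $\partial f/\partial u=-1$.*

*Proof.* The trust region is $\{|s_u|\le\Delta_1,\ \|s\|\le\Delta_2\}$. Let $K=2/(\kappa'(1-\Gamma^{-1/2}))$. We show by induction that the run consists of cycles $j=0,1,\dots$ of the following form.

- Cycle $j$ starts with $u=-l\gamma^{j+1}\sigma/(1-\gamma)$ and radii $(\gamma^j\sigma,D)$.
- Its first iteration is bad and multiplies both radii by $\gamma$.
- Its other $l$ iterations are good. Each has $s_u=\Delta_1$ and $|s_v|\le K\Delta_1$, leaves $\Delta_1$ unchanged, and multiplies $\Delta_2$ by $\Gamma$.

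Since $\gamma\Gamma^l=1$, such a cycle ends with the starting data of the next one. If the pattern has held so far, then

$$0<-u\le\frac{l\Delta_1}{1-\gamma},\qquad \Delta_1\le\sigma,\qquad |v|\le\frac{Kl\gamma\sigma}{1-\gamma}.\tag{4.1}$$

All $O(\cdot)$ terms below are uniform over the iterations. By (4.1), $g=(-1,0)+O(\sigma)$, and the Hessian is diagonal with entries $1+O(\sigma)$ and $-1+O(\sigma)$. Hence $-m(s)=A(s_u)+E(s_v)$, where $A(0)=0$ and $A'=1+O(\sigma)$ on $[-\sigma,\sigma]$. The quadratic $E$ is strictly convex, and for $|t|\le D$,

$$E(t)=\tfrac12t^2+O(\sigma)|t|,\qquad E'(t)=t+O(\sigma).$$

Consider the first element for a step with $s_u=\Delta_1$. Since $u<0$ and $d$ is odd,

$$\delta m_1=d\,|u|^{d-2}\Delta_1\left[\tfrac{d-1}{2}\Delta_1\,(1+O(\sigma))-|u|\,(1+O(\sigma))\right].$$

This is positive by (4.1) and the choice of $d$. But $f_1$ is strictly increasing on $[-\frac12,\infty)$, so $\delta f_1<0$. Both quantities are $O(\Delta_1^d)$, and $d\ge5$. In particular, element 1 is bad whenever $s_u=\Delta_1$ and $\delta m_2>0$.

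*Case 1: $\Delta_2=D$.* By strict convexity of $E$, a global minimizer of (SP) has $s_v=\pm(D^2-s_u^2)^{1/2}$. Along either arc, the derivative of $-m$ with respect to $s_u$ is $1+O(\sigma)$. So $s_u=\Delta_1$, $\|s\|=D$ and $\delta m=D^2/2+O(\sigma)$. As $D/2>\kappa'$, condition (2.2) holds, and the best steps are exactly these global minimizers.

For such a step, $\delta f=-D^2/2+O(\sigma)$. The same expansions hold for $\delta m_2$ and $\delta f_2$. The iteration and both elements are therefore bad, and both scores are 0.

*Case 2: $\gamma D\le\Delta_2\le D/\Gamma=2\kappa'\Gamma^{-1/2}$.* The step $(\Delta_1,0)$ is feasible and satisfies (2.2). Any feasible step satisfying (2.2) has

$$\kappa'(1+O(\sigma))|s_v|\le(1+O(\sigma))\Delta_1+\big(\kappa'\Gamma^{-1/2}+O(\sigma)\big)|s_v|,$$

so $|s_v|\le K\Delta_1$. Raising its component $s_u$ to $\Delta_1$ preserves feasibility, because $(K+1)\sigma<\gamma D$. It increases the left side of (2.2) at rate $1+O(\sigma)$, and the right side at rate at most $\frac12+O(\sigma)$. Hence a best step has $s_u=\Delta_1$.

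Both $\delta m$ and $\delta m_2$ are at least $(1+O(\sigma))\Delta_1$, while the errors are $O(\|s\|^3)=O(\Delta_1^3)$. The iteration and element 2 are good, and the scores are 2 and 4.

In both cases $\delta m\ge\kappa\|g\|\Delta_{\min}$, which gives (2.1). This completes the induction. The accepted steps are summable, so $x_k\to(0,v_*)$ for some $v_*$, and $\partial f/\partial u=-1$ there. ☐

For halving and doubling, one may take $l=1$ and $d=7$. The polynomial $f$ is coercive, so its level sets are compact and the first order assumptions of [10] hold. Theorems 5.3 and 5.4 of [10] therefore fail for each of the four other criteria. The radii in the example are bounded, so a large upper limit on them would not help.

## 5. Upper Bounds.

Fix $L>0$ and $\nu\in\{0,1\}$, and let $q=(2+\nu)/(1+\nu)$.

Assumption 5.1. *Each $f_i$ is twice continuously differentiable, and*

$$f(x_0)-\inf f\le L,\qquad \|\nabla^2f_i(x)\|\le L,\qquad\|B_{i,k}\|\le L$$

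*for all $x$, $i$ and $k$. If $\nu=1$, then also $B_{i,k}=\nabla^2f_i(x_k)$, and $\nabla^2f_i$ is Lipschitz with constant $L$.*

Assumption 5.2. *We have $0<\epsilon\le\frac12$, and the initial radii lie in $[\epsilon,1/\epsilon]$.*

Both assumptions are in force throughout this section. They imply $\beta_k\le1+pL$ and, by Taylor's theorem,

$$|e_{i,k}|\le L\|P_is_k\|^{2+\nu}.\tag{5.1}$$

Let $N(\epsilon)$ be the first $k$ with $\|g_k\|\le\epsilon$, or $\infty$ if there is none. Only iterations $k<N(\epsilon)$ are considered below. The letter $C$ denotes constants that depend only on $L$, $p$ and the fixed parameters. Define $\operatorname{tow}(0)=1$ and $\operatorname{tow}(j+1)=2^{\operatorname{tow}(j)}$.

The analysis in [10] rests on a lower bound for $\Delta_{\min,k}$, which Theorem 4.1 shows to be unavailable. We use instead the fact that an iteration which is not good must involve a long step.

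LEMMA 5.3. *Let $\zeta=\min(1-\mu_2,\mu_2-\mu_1)/p$ and $h=(\zeta\kappa'\epsilon/L)^{q-1}$. For any separation criterion:*

(a) *an iteration that is not good has $\delta m_k\ge\kappa'\epsilon h$;*

(b) *in a bad iteration, some radius of size at least $h$ is multiplied by at most $\gamma'$.*

*Proof.* If $e_i>\zeta\,\delta m$, then (5.1) and (2.2) give $L\|P_is\|^{2+\nu}>\zeta\kappa'\epsilon\|P_is\|$. Hence $\Delta_i\ge\|P_is\|\ge h$.

In (a), the errors sum to more than $(1-\mu_2)\delta m$. So some $e_i$ exceeds $\zeta\,\delta m$, and (2.2) gives the claim.

In (b), the errors sum to more than $(1-\mu_1)\delta m$. By (3.1), the good elements contribute at most $(1-\mu_2)\delta m$. So some element that is not good has $e_i>\zeta\,\delta m$. Its radius is at least $h$, and its score is at most 1. ☐

THEOREM 5.4. *With any separation criterion and steady admissible steps,*

$$N(\epsilon)\le\operatorname{tow}(\lceil C\epsilon^{-q}\rceil),$$

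*where $C$ may also depend on $\theta$.*

*Proof.* Call a successful iteration *productive* if it is adequate or directly follows a bad iteration. By Lemma 5.3(a) and steadiness, it reduces $f$ by at least $\mu_1\theta\kappa'\epsilon h$. There are therefore at most $C\epsilon^{-q}$ productive iterations.

Cut the run after each of them. Every resulting block consists of a string of good iterations, then a string of bad iterations, then at most one productive iteration. Either string may be empty.

Suppose that a block starts at iteration $k$. During its good string, $\Delta_{\min}\ge\epsilon\gamma^k$. By (2.1), each of these iterations reduces $f$ by at least $\mu_2\kappa\epsilon^2\gamma^k/(1+pL)$. So there are at most $C\epsilon^{-2}\gamma^{-k}$ of them.

If the bad string starts at iteration $k'$, all radii are then at most $\Gamma^{k'}/\epsilon$. None increases during the string, so Lemma 5.3(b) bounds its length by $C(k'+\log(1/\epsilon))$.

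All blocks are thus finite, and their boundaries $0=k_0<k_1<\cdots$ satisfy

$$k_{j+1}\le C\epsilon^{-2}\gamma^{-k_j}\le2^{A(k_j+1/\epsilon)}$$

for a constant $A\ge4$. Put $n_j=2A(k_j+1/\epsilon)$. Then

$$n_{j+1}\le4A\,2^{n_j/2}\le2^{n_j},$$

because $2^{n_j/2}\ge2^A\ge4A$. Since $n_0\le\operatorname{tow}(\lceil2A/\epsilon\rceil)$, there are at most $C\epsilon^{-q}+1$ blocks, and $q>1$, the bound follows. ☐

THEOREM 5.5. *With any separation criterion, cautious expansion and any admissible steps, $N(\epsilon)\le\exp(C\epsilon^{-q})$.*

*Proof.* Define

$$\Psi_k=\sum_i\max\left(0,\ \log\frac{\Delta_{i,k}}{\gamma'h}\right).$$

Then $\Psi_0\le C\log(1/\epsilon)$. By Lemma 5.3(b), each bad iteration reduces $\Psi$ by at least $\log(1/\gamma')$.

If $\Psi$ increases, the iteration is successful and some radius has grown to a value above $\gamma'h$. With cautious expansion this requires $\|s_k\|>\gamma'h/\Gamma$. By (2.2), $f$ then falls by at least $\mu_1\kappa'\epsilon\gamma'h/\Gamma$. So $\Psi$ increases at most $C\epsilon^{-q}$ times, each time by at most $p\log\Gamma$.

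It follows that there are at most $C\epsilon^{-q}$ bad iterations. Lemma 5.3(a) gives the same bound for adequate iterations. If $b$ is the total number of these two kinds, then $\Delta_{\min,k}\ge\epsilon\gamma^b$ throughout. By (2.1), there are at most $C\epsilon^{-2}\gamma^{-b}$ good iterations. ☐

Any fixed initial radii satisfy Assumption 5.2 for all small $\epsilon$. So an infinite run covered by either theorem has $\liminf\|g_k\|=0$. The argument of [10, Theorem 5.4], which does not otherwise use the criterion, then gives $g_k\to0$.

For comparison, we record what the argument of [10, Lemma 5.2] gives when every element has a guaranteed share of the tolerance.

PROPOSITION 5.6. *Suppose that a separation criterion always has $T_i(\mu_2)\ge\zeta'\delta m$ for all $i$, where $\zeta'>0$ is a fixed parameter. Then $N(\epsilon)\le C\epsilon^{-2}$, for either expansion rule and any admissible steps.*

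*Proof.* We may take $\nu=0$. A radius decreases only if its element is not good. Then $e_i>\zeta'\delta m$, and $\Delta_i\ge\zeta'\kappa'\epsilon/L$ as in Lemma 5.3. Thus $\Delta_{\min,k}\ge\epsilon/C$ throughout, and (2.1) allows at most $C\epsilon^{-2}$ successful iterations.

The product of the radii is initially at most $\epsilon^{-p}$, and is always at least $(\epsilon/C)^p$. A successful iteration multiplies it by at most $\Gamma^p$, and a bad one by at most $\gamma'$. So the number of bad iterations is also at most $C\epsilon^{-2}$. ☐

This covers the parallel criterion. It also covers the combined criteria if one redefines

$$\eta=(1-\mu)\max(|\rho|,\rho_0)\tag{5.2}$$

for any fixed $\rho_0\in(0,1)$. The proof of Lemma 3.2 shows that these modified rules are still separation criteria.

## 6. Lower Bounds.

The main result of this section shows that Theorems 5.4 and 5.5 are sharp, apart from the value of $C$.

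THEOREM 6.1. *Fix $L>0$, $\nu\in\{0,1\}$ and the parameters of Section 2. There is $c>0$ such that, for every sufficiently small $\epsilon$, there are problems with two $C^\infty$ elements, satisfying Assumptions 5.1 and 5.2, on which Algorithm 2.1 with any ratio criterion has a run with*

(a) *$N(\epsilon)\ge\operatorname{tow}(\lfloor c\epsilon^{-q}\rfloor)$, for $n=2$ and plain expansion;*

(b) *$N(\epsilon)\ge\exp(c\epsilon^{-q})$, for $n=3$ and either expansion rule.*

*In all the iterations counted by these bounds, the Hessians are exact, and the step is an admissible global minimizer of (SP). In particular, these steps are steady with $\theta=\gamma^2$.*

We first construct an objective $F$ whose gradient has norm 1 at each iterate, together with the radii we want. A lemma splits $F$ into two elements that produce those radii. The theorem then follows by scaling.

**Two kinds of step.** Write $x=(u,w)$, with $u\in\Re$ and $w\in\Re^{n-1}$. The trust region will be $\{|s_u|\le\Delta_1,\ \|s\|\le\Delta_2\}$. At every iterate we will have

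$$\nabla F=(-1,0),\qquad\nabla^2F=\operatorname{diag}(0,H),\qquad\Delta_1\le1,\qquad\Delta_2\ge2.\tag{6.1}$$

If $H=I$, the global minimizer of the model is the *short step* $s=(\Delta_1,0)$, with $\delta m=\Delta_1$.

If $H=-zz^T$ for a unit vector $z$, then $-m(s)\le s_u+\frac12(\Delta_2^2-s_u^2)$. This bound increases with $s_u$ for $s_u\le1$. So a global minimizer is the *long step*

$$s=(\Delta_1,tz),\qquad t=(\Delta_2^2-\Delta_1^2)^{1/2},$$

and its predicted decrease is

$$\delta m=\Delta_1+\tfrac12t^2\ge\tfrac12\Delta_2^2\ge\|s\|.\tag{6.2}$$

Both kinds of step satisfy

$$\delta m\ge\|g\|\,\|s\|\ge\|g\|\,\Delta_{\min},\tag{6.3}$$

and so are admissible.

DEFINITION 6.2. *A* **script** *for $F$ is a finite sequence of iterations satisfying (6.1). Each uses a short or a long step as above, at least one step is short, and each iteration is of one of three types:*

- *rejected: $r_k<\mu_1$, the point stays fixed, and both radii are multiplied by $\gamma$;*
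- *holding: $r_k=1$, the step is taken, $\Delta_1$ is unchanged, and $\Delta_2$ is updated as for score 4;*
- *expanding: $r_k=1$, the step is taken, and both radii are updated as for score 4.*

*An expanding iteration may not directly follow a rejected one.*

LEMMA 6.3. *Given a script for a smooth function $F$, there is $\psi\in C_c^\infty(\Re)$ with the following property. For all sufficiently small $\sigma>0$, the script is an initial part of a run of Algorithm 2.1, with exact Hessians and any ratio criterion, on the elements*

$$F_1=\sigma\psi(u),\qquad F_2=F-F_1.$$

*Proof.* Let $U$ be the finite set of $u$-coordinates of the iterates and trial points. Every step has $s_u>0$, so distinct iterates have distinct $u$-coordinates. Also, no other iteration starts from the same point as an expanding one.

We can therefore choose $\psi$ with $\psi(u)=-u$ and $\psi''(u)=0$ on $U$, with $\psi'=-1$ where an expanding iteration starts, and with $\psi'=-2/\mu_1$ on the rest of $U$. Then $\delta m_1>0$ always. We have $r_1=1$ in expanding iterations, and $r_1=\mu_1/2$ in the others.

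The overall model does not depend on $\sigma$. As $\sigma\to0$, we have $\delta m_{2,k}\to\delta m_k>0$ and $r_{2,k}\to r_k$ in each of the finitely many iterations. For small $\sigma$, a ratio criterion therefore gives the scores $(0,0)$, $(2,4)$ and $(4,4)$ in rejected, holding and expanding iterations, respectively.

It remains to check the range spaces. That of $F_1$ is the $u$-axis. Suppose that $F_2$ is invariant along $y=(y_u,y_w)$. At an iterate with $H=I$, the equation $\nabla^2F_2\,y=0$ gives $y_w=0$. Since $\partial F_2/\partial u=-1+O(\sigma)$ there, $y_u=0$ as well. Hence $R_2=\Re^n$, and the trust region is the one assumed. ☐

**The common part of the constructions.** Fix $D$ with $\gamma D\ge2$ and $D^2\ge4/\mu_1$. Both scripts start at the origin with radii $(1,D)$ and proceed in rounds. Round $j$ starts at a point $(u_j,w_j)$, with $\Delta_1\le1$ and $\Delta_2>\gamma D$.

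Each round opens with a *descent* in a unit direction $z_j$. This means that long steps are rejected as long as $\Delta_2>D$, and that the first long step with $\Delta_2\le D$ is holding. Write this last step as $(a_j,t_jz_j)$, and put $w_{j+1}=w_j+t_jz_j$. Its length lies in $(\gamma D,D]$, so $1\le t_j\le D$. The rejected steps are its multiples by $\gamma^{-i}$ for finitely many $i\ge1$.

Let $\chi$ be a fixed smooth nondecreasing function, equal to 0 on $(-\infty,0]$ and to 1 on $[1,\infty)$. Let $\bar u$ be the largest $u$-coordinate of an iterate or trial point. We take

$$F(u,w)=G(u,w)-\int_0^u\big(1-\chi(y-\bar u)\big)\,dy.$$

Then $F-G$ equals $-u$ for $u\le\bar u$, and is never less than $-\bar u-1$. With $c_j=-\frac12\sum_{i<j}t_i^2$, we will choose $G$ so that:

(G1) at each iterate, $\nabla G=0$ and $\nabla^2G=\operatorname{diag}(0,H)$, with the $H$ required by the step;

(G2) $G=c_j$ at the start of round $j$ and at its rejected trial points;

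(G3) $G=c_{j+1}$ at the end of the descent in round $j$, and at the ends of any short steps that follow it before the next descent.

These conditions give $r_k=1$ for every step that is taken. For a rejected step they give $\delta f=\Delta_1\le1$, so (6.2) yields $r_k\le2/D^2<\mu_1$. Thus they ensure that we have a script.

LEMMA 6.4. *There is a constant $M$ such that, for each integer $J\ge1$, some $F\in C^\infty(\Re^2)$ satisfies*

$$\|\nabla^2F\|\le M,\qquad\|\nabla^3F\|\le M,\qquad F(0)-\inf F\le MJ,\tag{6.4}$$

*and has a script for plain expansion with at least $\operatorname{tow}(J)$ iterations.*

*Proof.* Fix $\Lambda\ge1$ with $\gamma\Gamma^\Lambda\ge2$. Each round $j=0,\dots,J$ has four stages.

1. Make a descent with $z_j=1$. Afterwards $\Delta_1=a_j$.
2. Take $\lceil\Lambda/a_j\rceil$ short holding steps.
3. Take short expanding steps as long as $\Delta_1\le1/\Gamma$.
4. Take one short holding step, of length $\ell_j\in(1/\Gamma,1]$. It ends at $(u_{j+1},w_{j+1})$.

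At the start of round $j+1$, we have $\Delta_1\le1$ and $\Delta_2\ge\gamma D\,\Gamma^{\Lambda/a_j}$. Rejections preserve the ratio of the radii, and continue until $\Delta_2\le D$. Since $1/a_j\ge1$, it follows that

$$\frac1{a_{j+1}}\ge\gamma\,\Gamma^{\Lambda/a_j}\ge(\gamma\Gamma^\Lambda)^{1/a_j}\ge2^{1/a_j}.$$

As $a_0=1$, stage 2 of round $J$ has at least $\operatorname{tow}(J)$ iterations. On the other hand, each round advances $u$ by at most $\Lambda+3+1/(\Gamma-1)$. Hence $\bar u=O(J)$.

To construct $G$, fix a smooth $\Phi$, compactly supported in $(-1,1/\gamma)$, with

$$\Phi(0)=\Phi'(0)=\Phi'(1)=0,\qquad\Phi''(0)=-1,\qquad\Phi(1)=-\tfrac12,\qquad\Phi''(1)=1.$$

Let $\phi_j(w)=c_j+t_j^2\,\Phi((w-w_j)/t_j)$ for $j\le J$, let $\phi_{J+1}=c_{J+1}$, and put

$$G(u,w)=\phi_0(w)+\sum_{j=0}^J\chi\!\left(\frac{u-u_{j+1}+\ell_j}{\ell_j}\right)\big(\phi_{j+1}(w)-\phi_j(w)\big).$$

On the strip $u_j\le u\le u_{j+1}-\ell_j$, the function $G$ agrees with $\phi_j$ to all orders. This strip contains every point from which an iteration of round $j$ starts. It also contains the rejected trial points of that round, since they have $u\le u_j+1$ and stage 2 covers a distance of at least 1.

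The values prescribed for $\Phi$, together with $\Phi(\gamma^{-i})=0$ for $i\ge1$, now give (G1)–(G3). At the end of stage 4 we use $\phi_{j+1}(w_{j+1})=c_{j+1}$.

At each $u$, at most one factor $\chi$ is in transition, so $G$ is a convex combination of two consecutive $\phi_j$. Because $1\le t_j\le D$, the differences $\phi_{j+1}-\phi_j$ and the first three derivatives of $\phi_j$ are bounded independently of $j$ and $J$. Together with $\ell_j>1/\Gamma$, this gives the derivative bounds in (6.4). The last bound follows from $F(0)=0$, $\bar u=O(J)$ and $G\ge c_{J+1}-D^2\max|\Phi|$. ☐

The long string of holding steps in stage 2 inflates $\Delta_2$, and the rejections that deflate it reduce $\Delta_1$ by the same factor. Cautious expansion prevents this inflation. It still allows the first radius to lose a constant factor per round on average, as we now show.

LEMMA 6.5. *There is a constant $M$ such that, for each integer $J\ge1$, some $F\in C^\infty(\Re^3)$ satisfies (6.4) and has a script, for either expansion rule, with at least $\Gamma^{J-1}$ iterations.*

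*Proof.* Each round $j=0,\dots,J-1$ consists of a descent alone, with $z_j=(1,0)$ for even $j$ and $z_j=(0,1)$ for odd $j$. A long step has $\|s\|=\Delta_2$, so both rules multiply $\Delta_2$ by $\Gamma$ when it is taken. Thus $\Delta_2\le\Gamma D$ throughout these rounds.

If they contain $b$ rejections in all, then $D\Gamma^J\gamma^b\le\Gamma D$. They therefore end with $\Delta_1=\gamma^b\le\Gamma^{1-J}$. Finish the script with $\lceil\gamma^{-b}\rceil$ short holding steps. It then has at least $\Gamma^{J-1}$ iterations, and $\bar u\le J+2$.

We take $G$ independent of $u$. Let $W\subset\Re^2$ consist of $w_0,\dots,w_J$ and the $w$-components of the rejected trial points. We claim that these points are pairwise at distance at least $\lambda=\min(1,1/\gamma-1)$.

The trial points of round $j$, including $w_{j+1}$, lie on the ray $\{w_j+tz_j:t\ge t_j\}$, with spacing at least $1/\gamma-1$. On any later ray, the coordinate along $z_{j+1}$ is larger by at least $t_{j+1}\ge1$. The point $w_0$ is at distance at least $t_0\ge1$ from every ray. This proves the claim.

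Define

$$S(w)=-\frac12\sum_{j<J}t_j^2\,\chi\!\left(\frac{(1,1)\cdot(w-w_j)}{t_j}\right).$$

Then $S(w_j)=c_j$ and $S\ge c_J$. At most one term is in transition at any point, so the first three derivatives of $S$ are bounded independently of $J$. Each trial point of round $j$ is within $\Gamma D$ of $w_j$. Hence the values and derivatives that (G1)–(G3) prescribe on $W$ differ from those of $S$ by uniformly bounded amounts.

At each point of $W$, add to $S$ a quadratic that corrects these differences, multiplied by a translate of a fixed smooth cutoff. Take the cutoff equal to 1 near its center and supported within distance $\lambda/3$ of it. The corrections have disjoint supports, and they and their first three derivatives are uniformly bounded. The resulting $G$ satisfies (G1)–(G3), and (6.4) follows. ☐

*Proof of Theorem 6.1.* Take $M$ from Lemma 6.4 for (a), or from Lemma 6.5 for (b). Set

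$$A=\max\big(1,\ 2(M+1)/L\big),\qquad h=(A\epsilon)^{q-1},\qquad J=\left\lfloor\frac{L}{2M\epsilon h}\right\rfloor.$$

For small $\epsilon$, we have $\epsilon\le h\le1$, and $J$ is at least a positive constant times $\epsilon^{-q}$. Take the function $F$ for this $J$. Split it by Lemma 6.3, with $\sigma$ so small that the second and third derivatives of $F_1$ are at most 1. Define

$$f_i(x)=2\epsilon h\,F_i(x/h),\qquad i=1,2,$$

and start at the origin with radii $(h,Dh)$. These lie in $[\epsilon,1/\epsilon]$ for small $\epsilon$.

We have $f(0)-\inf f\le2\epsilon hMJ\le L$, and

$$\|\nabla^2f_i\|\le2\epsilon(M+1)/h,\qquad\|\nabla^3f_i\|\le2\epsilon(M+1)/h^2.$$

If $\nu=0$, the first bound is at most $L$. If $\nu=1$, the second is at most $L$, and so is the first because $h\le1$. Thus Assumption 5.1 holds.

Scaling preserves global minimizers of (SP), inequality (6.3), the signs of the predicted decreases, all ratios, and both expansion rules. The scaled script is therefore an initial part of a run of the algorithm. In each of its iterations, $\|g_k\|=2\epsilon$. Hence $N(\epsilon)\ge\operatorname{tow}(J)$ in (a), and $N(\epsilon)\ge\Gamma^{J-1}$ in (b). ☐

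In our examples the second element uses all the variables. To give every element a nontrivial invariant subspace, add a third element that is a small positive multiple of $\|y\|^2$, in any number of new variables $y$, and start at $y=0$. The steps then have no $y$-component, and the runs are otherwise unchanged.

## 7. Conclusions.

The restriction to the parallel criterion in the convergence theory of [10] cannot be removed. With plain expansion, no criterion that reduces to the classical ratio test in the absence of cancellation is convergent for all admissible steps and parameters. When the Hessian approximations are bounded, steady steps or cautious expansion restore convergence, but the worst-case cost is a tower or an exponential, respectively.

The examples are worst cases. The starting point in Theorem 4.1 is specially chosen, and the functions in Theorem 6.1 depend on $\epsilon$. All of them rely on an element that is negligible compared with the predicted decrease. Giving each element a fixed minimum share of the tolerance, as in (5.2), removes this difficulty and yields the bound $O(\epsilon^{-2})$.
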